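# Greedy Process Migration Is Optimal at Every Step of Every Schedule on Uncapacitated Trees, Median Networks and Trees of Clusters

Claude

*Autonomous unpublished manuscript*

*Abstract—* **The distributed reassignment algorithm (DRA) of Tziritas, Khan, Xu and Hong moves groups of communicating processes between neighboring nodes of a tree, and eventually reaches an assignment of minimum communication cost. We work in the same model: the traffic is fixed, nodes have no capacity limits, and migrations are not charged. We prove that DRA is optimal throughout its run. Whatever the order in which links become available, after every step it puts on every link the least load that any algorithm could have achieved by then, even one that knows the whole instance and the future order. On a tree of $N$ nodes DRA performs at most $N(N-1)$ group migrations, and this is tight for every tree. The step-by-step guarantee extends to meshes and all other median networks, when parallel links act together. It also extends to trees of arbitrary clusters, when each cluster solves its own subproblem exactly. An $\alpha$-approximate solver inside the clusters loses at most the factor $\alpha$.**

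## I. INTRODUCTION

A cloud application pays for network traffic for as long as it runs, including the time during which its processes are being rearranged. A migration algorithm should therefore be judged by all the assignments it passes through.

Tziritas, Khan, Xu and Hong [1] proposed DRA for tree networks. A node computes a minimum cut on the processes it hosts, and sends the most beneficial group to a neighbor. Their main theorem says that, without capacity constraints, the final assignment is optimal. Their convergence theorem bounds the number of migrations by the initial network cost, which can be exponential in the input length. These results leave open whether an early greedy move can delay later progress. This is a real concern, since DRA may send a process away from its final host.

We study the following question: *if an adversary decides when each part of the network may migrate processes, can local decisions keep the cost, at all times, as low as that of the best centralized plan made with full knowledge of the adversary's schedule?*

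In the model of [1] (fixed traffic, no capacities, no charge for migrating), the answer on trees is yes, and it holds separately on each link (Theorem 2). Consequently DRA also minimizes the maximum congestion, the bill accumulated over time, and every other nondecreasing function of the link loads. The theorem of [1] is the special case in which the schedule is long enough for every assignment to be reachable.

We prove the result for networks whose distances split into suitable *coordinates*. These include median networks and trees of clusters, where a step is coordinated along a family of parallel links or within one cluster. The idea is to carry the competitor's final assignment along the run, one coordinate at a time. Whenever a greedy move puts this target out of reach, an uncrossing inequality supplies a replacement that costs no more.

Section II reviews earlier work and Section III sets up the model. Section IV describes the algorithm, Section V proves its convergence and optimality, and Section VI concludes.

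## II. RELATED WORK

In centralized form the problem is known as multifacility location, or minimum 0-extension. It splits into minimum cut problems on grids (Picard and Ratliff [2]), on trees (Kolen [3]) and on median graphs (Chepoi [4]). In particular, it is classical that an *unrestricted* optimum on a tree minimizes all link loads at once. Xu, Francis and Lowe [5] decomposed the problem over the blocks of a general network. For a fixed graph it is polynomial if the graph is orientable modular (Hirai [6]) and NP-hard otherwise (Karzanov [7]). On complete graphs it is the multiway cut problem [8], [9].

The closest results on speed concern steepest descent for L-convex functions [10]–[13]. On a tree, Hirai [12, Theorem 2.6] proves that steepest descent needs at most $R+2$ iterations, where $R$ is the $\ell_\infty$ distance from the start to the set of optima. He extends such bounds to oriented modular graphs in [13]. The view of iterates as minimizers over growing balls also belongs to this line of work. These theorems cover more general objectives than ours, but each iteration is one synchronized step of the whole system. On a tree, it acts on all nodes of one color class at once.

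On the distributed side, DRA was developed further in [14], and a related group migration algorithm that ends at an optimal placement appears in [15].

We borrow several tools. The uncrossing in Lemma 3(a), and its use in Lemma 5, follow the isolating cut argument of Dahlhaus et al. [8]. Lemma 4 is a standard level-set argument. Our coordinates are modeled on the hyperplanes of median and quasi-median graphs [16], [17]. Asking for optimality at all times simultaneously is in the spirit of Gale's earliest arrival flows [18].

To our knowledge, the following are new:

- Optimality after every step of an arbitrary schedule, link by link, against competitors that know the schedule.
- The same guarantee on median networks and on trees of clusters, with an approximation error in one cluster confined to that cluster.
- The exact worst-case number of DRA migrations on every tree.
- Converses showing that trees and median networks are the limits for their respective kinds of step.

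## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The network is a connected graph with $N\ge2$ nodes, positive link lengths and shortest-path distance $h$. The set $V$ consists of $P$ *real* processes and of one *virtual* process fixed at each node. Processes $p$ and $q$ exchange $w_{pq}\ge 0$ units of data. An *assignment* $x$ maps processes to nodes and keeps the virtual ones in place. As in [1], the execution cost does not depend on $x$, so the objective is

$$\operatorname{comm}(x)=\sum_{\{p,q\}}w_{pq}\,h(x(p),x(q)).\qquad\text{Eq. 1}$$

For $S\subseteq V$, let $c(S)=\sum_{p\in S,\,q\notin S}w_{pq}$. This cut function satisfies the standard inequalities

$$c(S)+c(K)\ge c(S\cup K)+c(S\cap K),\qquad\text{Eq. 2}$$

$$c(S)+c(K)\ge c(S\setminus K)+c(K\setminus S).\qquad\text{Eq. 3}$$

*Coordinates and regions:* A *coordinate* $e$ is a map $u\mapsto u_e$ from the nodes onto a finite metric space $(L_e,d_e)$ of at least two *labels*. Its *regions* are the sets $H_{e,a}=\{u:u_e=a\}$. A finite family $E$ of coordinates is a *layout* if the following hold.

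- **(L1)** $h(u,v)=\sum_{e\in E}d_e(u_e,v_e)$ for all nodes $u,v$.
- **(L2)** If a region $G$ strictly contains $H_{e,a}$, then coordinate $e$ is constant outside $G$.
- **(L3)** If a node $u$ lies in every region that strictly contains $H_{e,a}$, then some node has label $a$ in coordinate $e$ and agrees with $u$ in all other coordinates.

By (L1), a node is determined by its coordinates. We write $u[e\leftarrow a]$ for the node described in (L3), whenever it exists. The regions of one coordinate are disjoint and nonempty. Hence a region that strictly contains $H_{e,a}$ belongs to a coordinate other than $e$.

A *median network* has unit link lengths, and for any three nodes exactly one node lies on shortest paths between each two of them. Meshes and hypercubes are examples.

**Lemma 1.** *(a) Every network has the one-coordinate layout $u_e=u$. (b) Layouts of two networks together form a layout of their Cartesian product. (c) They also form a layout of the network obtained by gluing the two at one node. (d) Every median network has a layout with two labels per coordinate.*

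**Proof.** Part (a) is immediate. In (b), distances add, and no region of one factor contains a region of the other. So (L2) and (L3) are inherited.

For (c), glue $\mathcal N_1$ and $\mathcal N_2$ at $z$, and give the nodes of each part the coordinates of $z$ in the other part. Then (L1) holds. A region of $\mathcal N_1$ gains all of $\mathcal N_2$ if it contains $z$, and is otherwise unchanged. So containments among the regions of $\mathcal N_1$ are as before. Such a region lies in no region of $\mathcal N_2$ if it contains $z$. Otherwise it lies strictly inside exactly those regions of $\mathcal N_2$ that contain $z$.

Let $e$ be a coordinate of $\mathcal N_1$. Since $e$ is constant on $\mathcal N_2$, (L2) follows from this description. Condition (L3) is inherited when $u\in\mathcal N_1$. Let $u\in\mathcal N_2\setminus\{z\}$. If $z_e=a$, then $u[e\leftarrow a]=u$. If $z_e\neq a$, take a region of $\mathcal N_2$ containing $z$ but not $u$; it shows that the hypothesis of (L3) fails. Coordinates of $\mathcal N_2$ are symmetric.

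For (d), we use two known facts [16], [17]. A median network embeds isometrically in a hypercube, and any pairwise intersecting family of the resulting regions has a common node. Discard constant coordinates. Then (L1) holds, and (L2) is automatic with two labels.

Let $u$ satisfy the hypothesis of (L3), and let $f\ne e$. Suppose $H_{f,u_f}$ misses $H_{e,a}$. Then the other region of $f$ contains $H_{e,a}$ and misses $u$. The containment is strict, because each link changes only one coordinate. This contradicts the hypothesis. So $H_{e,a}$ and the regions $H_{f,u_f}$, $f\ne e$, intersect pairwise, and their common node is $u[e\leftarrow a]$. □

By (a) and (c), every network has a *block layout*, with one coordinate for each bridge and each 2-connected component. On a tree, the coordinates are the links, and the regions are the two sides of each link. We always use this layout for trees. A *tree of clusters* consists of arbitrary connected clusters joined in a tree pattern by node-to-node links. It has a layout with one coordinate per joining link and one per cluster of more than one node.

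### B. Problem Formulation

For a labeling $\lambda:V\to L_e$, put

$$\operatorname{cost}_e(\lambda)=\sum_{\{p,q\}}w_{pq}\,d_e(\lambda(p),\lambda(q)).$$

Let $x_e$ denote the labeling $p\mapsto x(p)_e$. By (L1),

$$\operatorname{comm}(x)=\sum_{e\in E}\operatorname{cost}_e(x_e).\qquad\text{Eq. 4}$$

On a tree, $\operatorname{cost}_e(x_e)$ is the length of link $e$ times its load.

*Schedule:* A schedule is any sequence of *steps*, each acting on one coordinate $e$. A *full* step opens all regions of $e$. If $|L_e|=2$, we also allow a *one-way* step, which opens just one region. When $H_{e,a}$ is opened, a real process at $u$ may move to $u[e\leftarrow a]$, provided that this node exists. A process may always stay where it is. A label is *available* to a process in a step if the process holds it before the step or may move to it.

On a tree, a one-way step is an *arc* $(s,d)$, that is, an ordered pair of neighbors. It lets $s$ send any of its real processes to $d$.

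*Trajectory:* A trajectory is a sequence of assignments $y^0,y^1,\dots$ in which $y^t$ arises from $y^{t-1}$ by moves allowed in step $t$.

The problem is then: *given an initial assignment, and without knowing the future steps, follow a trajectory whose cost at each time is the least that any trajectory can have at that time.* The competitor may be chosen anew for each time, so even the existence of such a trajectory needs proof.

## IV. COORDINATE REASSIGNMENT ALGORITHM (CRA)

We first extend the rule of DRA to layouts. We then isolate the property of the rule that the analysis needs, and show how to retain it when a cluster is solved only approximately.

### A. Exact Migration Mechanism

In a step on $e$, CRA gives the processes available labels that minimize $\operatorname{cost}_e$. If the current labels are already a minimizer, nothing moves. Other ties are broken arbitrarily. With two labels this is one minimum cut computation.

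Consider an arc $(s,d)$ of a tree, and let $A$ be the set of processes on the side of $d$. The rule chooses a group $Z$ of real processes at $s$ that maximizes $c(A)-c(A\cup Z)$. This is the migration benefit of [1]. Thus *on trees with one-way steps, CRA is DRA*.

*Example:* Take the path $1,2,3$, with $q$ at node 1 and $p$ at node 2. Let $p$ exchange 5 units with $q$ and 2 units with node 3. The link loads are $(5,2)$, and the optimum puts both processes at node 3. In step $(2,1)$, DRA sends $p$ to node 1, giving loads $(2,2)$. If the next step is $(2,3)$, DRA cannot use it. A competitor that kept $p$ at node 2 can, but this raises the load of the second link to 5. Theorem 2 shows that opportunities lost in this way are never of value.

For larger label sets, the local problem is again a 0-extension problem, by the next lemma.

**Lemma 2.** *If $u[e\leftarrow a]$ exists for some $a\ne u_e$, then $u[e\leftarrow b]$ exists for every $b\in L_e$.*

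**Proof.** A region strictly containing $H_{e,b}$ belongs to another coordinate, so it contains both or neither of $u$ and $u[e\leftarrow a]$. By (L2) it contains both. Now apply (L3). □

### B. Approximate Migration Mechanism

For coordinates with at least three labels, CRA may use the following mechanism instead.

**Stage 1:** Compute a labeling $\mu$ by available labels whose cost is at most $\alpha_e$ times the minimum.

**Stage 2:** *Repair* each label $b$ once, in any order, as follows. Let $T=\mu^{-1}(b)$. Among the sets $Z\subseteq V\setminus T$ of processes to which $b$ is available, take an inclusion-minimal minimizer of $c(T\cup Z)$. Give $Z$ the label $b$.

Each repair is one minimum cut computation. The processes move after Stage 2. We put $\alpha_e=1$ when the exact mechanism is used, as it always is for two labels.

Call a label $b$ *saturated* if its class $S=\mu^{-1}(b)$ satisfies

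$$c(S\cup Y)\ge c(S)\quad\text{for every set } Y \text{ of processes to which } b \text{ is available.}\qquad\text{Eq. 5}$$

We show that both mechanisms saturate every label.

**Lemma 3.** *Let $T$ and $Z$ be disjoint, with $c(T\cup Z)\le c(T\cup Z')$ for all $Z'\subseteq Z$.*

*(a) If $K\cap T=\emptyset$, then $c(K\setminus Z)-c(K)\le c(T\cup Z)-c(T\cup(Z\setminus K))\le0$.*

*(b) If $S\cap T=\emptyset$ and $c(S\cup Y)\ge c(S)$, then $c((S\setminus Z)\cup Y)\ge c(S\setminus Z)$.*

**Proof.** Part (a) is Eq. 3 for $K$ and $T\cup Z$. For (b), let $A=S\setminus Z$ and $K=(A\cup Y)\cap S$. Eq. 2 for $A\cup Y$ and $S$ gives

$$c(A\cup Y)\ge c(K)+c(S\cup Y)-c(S)\ge c(K).$$

Since $A\subseteq K\subseteq S$, we have $K\setminus Z=A$. By (a), $c(K)\ge c(A)$. □

**Lemma 4.** *Let $\lambda'$ arise from $\lambda:V\to L_e$ by giving a set $Z$ the label $r$. Put $K_\rho=\{p:d_e(r,\lambda(p))>\rho\}$. Then*

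$$\operatorname{cost}_e(\lambda')-\operatorname{cost}_e(\lambda)\le\int_0^\infty\big(c(K_\rho\setminus Z)-c(K_\rho)\big)\,d\rho .$$

**Proof.** Let $\varphi(p)=d_e(r,\lambda(p))$ and $\varphi'(p)=d_e(r,\lambda'(p))$. The integral equals

$$\sum_{\{p,q\}}w_{pq}\big(|\varphi'(p)-\varphi'(q)|-|\varphi(p)-\varphi(q)|\big).$$

A pair that avoids $Z$ contributes zero to both sides. For a pair that meets $Z$, the new distance equals $|\varphi'(p)-\varphi'(q)|$. The old distance is at least $|\varphi(p)-\varphi(q)|$, by the triangle inequality. □

**Lemma 5.** *In a step of CRA on $e$, the chosen labeling costs at most $\alpha_e$ times the minimum over labelings by available labels, and every label of $e$ is saturated.*

**Proof.** Consider a repair of $b$ with $Z\ne\emptyset$, and apply Lemma 4 with $r=b$. Every $K_\rho$ avoids $T$, so the integrand is nonpositive by Lemma 3(a). For small $\rho$ we have $Z\subseteq K_\rho$. The integrand is then at most $c(T\cup Z)-c(T)$, which is negative by the minimality of $Z$. Hence a nonempty repair strictly lowers the cost.

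An exact minimizer therefore admits only empty repairs, which is Eq. 5. In the approximate mechanism, repairs do not raise the cost, and the repair of $b$ saturates $b$ by the choice of $Z$. It replaces each other class $S$ by $S\setminus Z$. By Lemma 3(b), labels saturated earlier remain saturated. □

### C. Implementation Details

**Local information.** A step on $e$ uses only the traffic of the processes that can move and the $e$-labels of their partners. On a tree, the sending node decides alone. In a two-dimensional mesh, the nodes along one straight cut decide together. In a tree of clusters, a step involves one cluster or one joining link.

**Fully connected clusters.** If a cluster is a complete graph with equal link lengths, Stage 1 is a multiway cut problem. The algorithm of [9] gives $\alpha_e=3/2$ in polynomial time. Any better multiway cut algorithm can be substituted.

## V. CONVERGENCE AND OPTIMALITY

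Throughout this section there are no capacity constraints. The traffic is fixed, except in Corollary 3.

### A. Convergence

This subsection concerns DRA on trees. We first show that sequential schedules also describe concurrent runs.

A *transfer* on $(s,d)$ consists of a decision at $s$, followed by the arrival of the chosen group at $d$. Each node handles its own events one at a time. We require that a transfer on a link begin only after the previous transfer on that link has arrived. This takes the place of the ban on swaps in [1]. Different links need no coordination.

**Lemma 6.** *The transfers of a finite concurrent run, all of them completed, can be ordered into a schedule on which DRA can make the same decisions. Any other way of filling these transfers with processes is a trajectory for that schedule.*

**Proof.** Each node orders the transfers on its links by the times of its own events. The two ends of a link agree on the order of that link's transfers. Root the tree, and merge the orders one node at a time, parents first. A new node shares with the order built so far only the transfers on its parent link. Two linear orders that agree on their common elements have a common linear extension, so each merge succeeds.

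In the resulting schedule, every node sees the same sequence of departures and arrivals as in the run. So it hosts the same processes at each decision, however the transfers are filled. The side of a link on which a process lies changes only through transfers on that link. Hence the benefits computed by DRA are also the same. □

Call an arc $(s,d)$ *balanced* if no group at $s$ has positive benefit for moving to $d$.

**Lemma 7.** *An arc $(s,d)$ is balanced after a step on it. A balanced arc $(s,d)$ stays balanced until a migration enters $s$ from a neighbor other than $d$.*

**Proof.** Let $A$ be the set of processes on the side of $d$. Balance means $c(A\cup Y)\ge c(A)$ for every set $Y$ of real processes at $s$. The first claim follows from Eq. 5.

A migration over another link that does not enter $s$ leaves $A$ unchanged and adds no process to $s$. It remains to consider the migration of a group $Z$ from $d$ to $s$. As $Z$ has maximum benefit, Lemma 3 applies with $T=V\setminus A$. Let $Y$ be a set of real processes at $s$ after the migration. Since $Z\subseteq A$, the earlier balance gives $c(A\cup Y)\ge c(A)$. Lemma 3(b) then gives $c((A\setminus Z)\cup Y)\ge c(A\setminus Z)$. □

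**Theorem 1.** *On a tree, let $U$ be the set of nodes that initially have an unbalanced outgoing arc, and let $k=|U|\le\min(P,N)$. Under any schedule of arcs, DRA performs at most $k$ group migrations on each link, and so at most $k(N-1)$ in total. For every tree and every $U$, some instance and schedule attain this bound.*

**Proof.** Let $\nu(s,d)$ count the migrations on $(s,d)$ in a finite prefix of the schedule. By Lemma 7,

$$\nu(s,d)\le \mathbf 1[s\in U]+\sum_{r\sim s,\ r\ne d}\nu(r,s),$$

where $r$ ranges over the neighbors of $s$. By induction on the size of the side of $s$, $\nu(s,d)$ is at most the number of nodes of $U$ on that side. Thus $\nu(s,d)+\nu(d,s)\le k$.

For tightness, place at each $u\in U$ one process for each node $v\ne u$, communicating only with the virtual process of $v$. A process *waits for* the next arc on its path to $v$. A step moves exactly the processes waiting for its arc. Among the arcs that have waiting processes, always schedule one whose destination side has the fewest nodes.

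When $(r,s)$ is scheduled, nothing waits for any $(s,d)$ with $d\ne r$, since these arcs have smaller destination sides. By induction, the processes waiting for one arc always have a common origin. Every origin in $U$ sends a process across every link. So every link carries $k$ migrations. □

For instance, suppose the assignment is optimal and one value $w_{pq}$ changes by an arbitrary amount. Only the hosts of $p$ and $q$ can have unbalanced outgoing arcs, so at most $2(N-1)$ migrations follow.

### B. Optimality

We return to arbitrary layouts. Let $x^0,x^1,\dots$ be the trajectory of CRA. Let $y^0,y^1,\dots$ be any trajectory for the same schedule, with $y^0=x^0$. Fix a time $m$ and a coordinate $e$. The proof uses three definitions.

*Guard:* A region $G$, of any coordinate, is a guard if all nodes outside $G$ have the same $e$-label. We denote this label by $r(G)$. Every region containing a guard is a guard with the same label.

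*Binding guard:* A guard $G$ is binding at time $t\le m$ if $y^t(p)\in G$ for every $p$ with $y^m(p)_e\ne r(G)$. Three facts follow directly.

- **(B1)** Every guard is binding at time $m$.
- **(B2)** If $G$ is binding at time $t$, so is every region containing $G$.
- **(B3)** If step $t$ does not act on the coordinate of $G$, no process enters or leaves $G$ in either trajectory. In particular, $G$ is binding at time $t$ exactly when it is binding at time $t-1$.

*Compatible labeling:* A labeling $\lambda:V\to L_e$ is $t$-compatible if it gives each virtual process the $e$-label of its node and, for every guard $G$ binding at time $t$ and every process $p$,

$$\lambda(p)\ne r(G)\ \Longrightarrow\ x^t(p)\in G.\qquad\text{Eq. 6}$$

The definition of a guard gives one more fact.

- **(B4)** If $\lambda(p)=x^t(p)_e$, then $p$ satisfies Eq. 6 for every guard.

**Lemma 8.** *Let $\lambda$ be $(t-1)$-compatible, let step $t$ act on $f$, and let $G=H_{f,b}$ be a guard binding at time $t$. Then, in step $t$ of CRA, the label $b$ is available to every $p$ with $\lambda(p)\ne r(G)$.*

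**Proof.** If $p$ is virtual, it lies in $G$ by (B4). If $G$ is binding at time $t-1$, then $x^{t-1}(p)\in G$ by compatibility.

In the remaining case, $p$ is real and $G$ becomes binding in step $t$. The competitor has then moved some process into $G$, so the step opens $G$. Let $G'$ be a region strictly containing $G$. It is a guard with label $r(G)$, and it is binding at time $t$ by (B2). It belongs to a coordinate other than $f$, so it is binding at time $t-1$ by (B3). Compatibility gives $x^{t-1}(p)\in G'$. By (L3), the node $x^{t-1}(p)[f\leftarrow b]$ exists. □

**Lemma 9.** *For each $t=0,\dots,m$ there is a $t$-compatible labeling $\lambda^t$ with $\operatorname{cost}_e(\lambda^t)\le\operatorname{cost}_e(y^m_e)$.*

**Proof.** Take $\lambda^0=y^m_e$. It is 0-compatible because $x^0=y^0$.

Suppose $\lambda^{t-1}$ is given and step $t$ acts on $f$. Start with $\lambda=\lambda^{t-1}$. By (B3), Eq. 6 holds at time $t$ for the binding guards of all other coordinates. We treat the guards of $f$ that are binding at time $t$ one after another. Every change we make sets $\lambda(p)$ to $x^t(p)_e$. Such a change respects the virtual processes and, by (B4), never creates a violation of Eq. 6.

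Let $G=H_{f,b}$ be the next guard, let $r=r(G)$, and let $S=\{p:x^t(p)\in G\}$. We claim that $b$ was available in step $t$ to every $p$ with $\lambda(p)\ne r$. If $\lambda(p)=\lambda^{t-1}(p)$, this is Lemma 8. Otherwise $\lambda(p)=x^t(p)_e$. Then $p\in S$ by (B4), so CRA itself gave $p$ the label $b$.

Now give the label $r$ to all of $Z=V\setminus S$. These processes are outside $G$ at time $t$, so $r$ is indeed their $e$-label in $x^t$. Afterwards Eq. 6 holds for $G$.

To bound the change in cost, consider a level set $K_\rho$ from Lemma 4. Its members had $\lambda(p)\ne r$, so $b$ was available to them. By Lemma 5 the label $b$ is saturated, so $c(S\cup K_\rho)\ge c(S)$. Eq. 2 now yields

$$c(K_\rho\setminus Z)=c(K_\rho\cap S)\le c(K_\rho).$$

By Lemma 4, $\operatorname{cost}_e(\lambda)$ does not increase. When all the guards have been treated, let $\lambda^t=\lambda$. □

**Theorem 2.** *Consider any layout, fixed traffic, initial assignment and schedule. Let $(x^t)$ be the trajectory of CRA, and let $(y^t)$ be any trajectory with the same start and schedule. Then, for every time $m$ and every coordinate $e$,*

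$$\operatorname{cost}_e(x^m_e)\le\alpha_e\operatorname{cost}_e(y^m_e).$$

*With the exact mechanism, $\operatorname{comm}(x^m)\le\operatorname{comm}(y^m)$ for every $m$. In particular, on a tree, DRA attains the least reachable load on every link after every step.*

**Proof.** Only steps on $e$ change $e$-labels. If no such step occurs by time $m$, then $x^m_e=y^m_e$. Otherwise we may decrease $m$ so that step $m$ acts on $e$. Take the labelings of Lemma 9.

Suppose $|L_e|=2$. Each $H_{e,a}$ is then a guard whose label differs from $a$, and it is binding at time $m$ by (B1). By Eq. 6, $\lambda^m(p)=a$ implies $x^m(p)_e=a$. So $x^m_e=\lambda^m$, and the claim follows.

Suppose $|L_e|\ge3$, so that step $m$ is full. Let $p$ be real, with $\lambda^{m-1}(p)=a$. By (L2), any region $G$ strictly containing $H_{e,a}$ is a guard, and $r(G)\ne a$. By (B1) and (B3), $G$ is binding at time $m-1$, so it contains $x^{m-1}(p)$. By (L3), $a$ is available to $p$ in step $m$. The virtual processes already hold their labels. Hence $\lambda^{m-1}$ is a labeling by available labels, and Lemma 5 gives

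$$\operatorname{cost}_e(x^m_e)\le\alpha_e\operatorname{cost}_e(\lambda^{m-1})\le\alpha_e\operatorname{cost}_e(y^m_e).$$

The statement on $\operatorname{comm}$ follows from Eq. 4. □

The factor for $e$ does not depend on the errors made in other coordinates. Consider a tree of fully connected clusters, each with equal internal link lengths. Polynomial-time steps then keep the total cost within $3/2$ of the best reachable cost at all times, and keep the load of every joining link exactly minimal.

We now turn Theorem 2 into time bounds. A *round* is a block of consecutive steps that opens every region at least once, in any order. Let $\delta(u,v)$ be the largest number of regions in a strictly nested chain whose members all contain $v$ but not $u$. On a tree, $\delta$ is the hop distance. On a mesh, it is the largest displacement along one axis. For assignments, put $\delta(x,y)=\max_p\delta(x(p),y(p))$. Let $R$ be the least value of $\delta(x^0,y)$ over optimal assignments $y$.

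**Corollary 1.** *After $t$ rounds, the assignment $x$ of CRA satisfies $\operatorname{cost}_e(x_e)\le\alpha_e\operatorname{cost}_e(y_e)$ for every $e$ and every assignment $y$ with $\delta(x^0,y)\le t$. With the exact mechanism, $x$ is optimal after $R$ rounds. On a tree, for every instance, there is a schedule on which no algorithm is optimal after fewer than $R$ rounds.*

**Proof.** By Theorem 2, it suffices to show that a process at $u$ can reach $v$ in $\delta(u,v)$ rounds. Let it enter a region containing $v$ whenever it can, and make no other move. It then never leaves such a region.

For a region $H$ containing $v$ but not $u$, let its *rank* be the largest size of a chain of such regions with smallest member $H$. Each region strictly containing $H$ contains $v$, and either contains $u$ or has smaller rank. By induction and (L3), the process is in all regions of rank at most $j$ after $j$ rounds. After $\delta(u,v)$ rounds, it agrees with $v$ in every coordinate.

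On a tree, call a round *slow* if it lists each arc once, in nondecreasing order of the size of its destination side. Along a simple path these sizes strictly decrease. So a slow round displaces each process by at most one hop, and every algorithm needs at least $R$ slow rounds. □

If DRA has no beneficial migration left, further rounds change nothing. By Corollary 1 its assignment is then optimal, which is the main theorem of [1]. Also, listing the arcs in nonincreasing order of destination side makes every assignment reachable. On that schedule DRA is optimal after $2(N-1)$ steps.

Theorem 2 also gives a migration bound for all layouts.

**Corollary 2.** *Suppose the real processes start on $k$ nodes and CRA uses the exact mechanism. Under any schedule, at most $k$ steps on each coordinate move a process.*

**Proof.** Fix $e$. Let $Q_t(u)$ be the set of $e$-labels that a real process starting at $u$ can hold at time $t$. Processes move independently in a trajectory. By Theorem 2, $\operatorname{cost}_e(x^t_e)$ is therefore the minimum cost of a labeling in which each real process $p$ has a label in $Q_t(x^0(p))$ and the virtual processes keep theirs.

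The set $Q_t(u)$ grows with $t$. It equals either $\{u_e\}$ or $L_e$; for three or more labels this follows from Lemma 2. So the minimum changes at most $k$ times. Each step on $e$ that moves a process strictly lowers $\operatorname{cost}_e$. □

The next corollary allows the traffic to change before DRA has converged.

**Corollary 3.** *On a tree, let the traffic be constant within each round. Suppose every optimal assignment for round $t-1$ is within $\delta$-distance $\Delta_t$ of one for round $t$. Let $R_t$ be the $\delta$-distance from the assignment of DRA after round $t$ to the optimal assignments for that round. Then*

$$R_t\le\max\{0,\ R_{t-1}+\Delta_t-1\}.$$

**Proof.** At the start of round $t$, the distance to the new optimal set is some $j\le R_{t-1}+\Delta_t$. If $j=0$, nothing moves. Otherwise, imagine following round $t$ by $j-1$ slow rounds with the same traffic. By Corollary 1, DRA ends at an optimum. The slow rounds displace each process by at most $j-1$ hops, so $R_t\le j-1$. □

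### C. Limits of the Guarantee

Outside trees, we let several links act in one step. The last theorem shows that this is necessary. It also shows that, among isometric subgraphs of hypercubes, only the median networks admit the guarantee.

**Theorem 3.** *Let all links have unit length. In each of the following cases there are a schedule and an instance with one real process for which no trajectory has the least reachable cost at all times.*

*(a) The network is not a tree, and each step lets processes cross a single arc.*

*(b) The network is an isometric subgraph of a hypercube but is not median, and the steps are one-way steps on the hypercube coordinates.*

**Proof.** (a) Suppose there is a triangle $u,u',v$. Let the process start at $u$ and exchange 1 unit with $u'$ and 2 units with $v$. Its costs at $u,u',v$ are $3,2,1$. Under the schedule $(u,u'),(u,v)$, optimality requires it to be at $u'$ at time 1 and at $v$ at time 2. This is impossible.

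Otherwise take a shortest cycle, of length $g\ge4$. Distances along it are network distances. Choose $u$ and $v$ on it at distance $\lfloor g/2\rfloor$, and let $u'$ follow $u$ on a shortest route along the cycle to $v$. The process starts at $u$ and communicates only with $v$. Schedule $(u,u')$, followed by the arcs of the other route from $u$ to $v$. Optimality at time 1 forces the move to $u'$, where the process is stuck. A competitor that skips the first step ends with cost zero.

(b) We use a known characterization [17]. A connected bipartite graph without an induced $K_{2,3}$ is median if and only if it satisfies the *quadrangle condition*: whenever two neighbors $u_1,u_2$ of $u$ are closer to $v$ than $u$ is, they have a common neighbor that is closer still. Subgraphs of hypercubes are bipartite and contain no $K_{2,3}$. So the condition fails for some $u,u_1,u_2,v$.

Let $u_1$ and $u_2$ differ from $u$ in coordinates $e$ and $f$, respectively. Changing both coordinates of $u$ does not give a node, since that node would be the required common neighbor. The process starts at $u$ and communicates only with $v$. First open $H_{e,v_e}$. Then open, in order, the regions entered by a shortest path $u,u_2,\dots,v$.

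Optimality at time 1 forces the move to $u_1$. Coordinate $f$ is opened only in step 2, when the process cannot change it. So the process never reaches $v$. A competitor that skips the first step does. □

## VI. CONCLUSIONS

For fixed traffic, uncapacitated nodes and uncharged migrations, DRA on a tree loses nothing by being local and greedy. After every step of every schedule, it minimizes the load of every link among all reachable assignments. It is globally optimal after as many rounds as the hop distance to the nearest optimum, and it performs at most $N(N-1)$ group migrations. Both bounds are tight. With steps coordinated along parallel links or within clusters, the step-by-step guarantee extends to median networks and to trees of clusters, up to the approximation factor of the solver used inside each cluster. It remains open what can be guaranteed at all times when nodes have capacities, or when a step can carry only a bounded number of processes.
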